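\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\def\real{\mathbb{R}}

\title{Performance of the gradient method with arbitrary step sizes: a closed-form bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a closed-form worst-case bound for the gradient method on smooth convex functions. It holds for every finite sequence of positive step sizes, however long the steps are. The bound is a maximum of explicit products indexed by subsets of the steps, and it can be evaluated in $O(N^2)$ operations for $N$ steps. We give it for the objective value and for the gradient norm. It is the exact value of the performance estimation problem whenever a maximizing subset satisfies an explicit condition. For the objective value, known lower bounds place it within a factor $4^{2k+1}$ of the dimension-free worst case, where $k$ is the size of a maximizing subset. We do not claim exactness for every sequence. The formula conjectured by Drori and Teboulle for constant steps, and the rate of the silver schedule, each follow in a few lines. We also obtain exact rates for variable steps that stay below $2/L$ by a fixed margin and have a large enough sum, and a finite sufficient test for the convergence of periodic schedules.

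\medskip
\noindent{\bf Keywords:} Gradient Method, Performance Estimation, Long Steps, Worst-Case Analysis, Smooth Convex Minimization.
\end{abstract}

\section{Introduction}

The gradient method is the simplest first-order scheme, and the only choice it leaves to its user is the sequence of step sizes. Given a convex function $f$ with $L$-Lipschitz gradient and a \emph{schedule} $h=(h_1,\dots,h_N)$, it computes $x_j=x_{j-1}-\frac{h_j}{L}f'(x_{j-1})$. This paper asks how its worst-case performance depends on the schedule.

Drori and Teboulle \cite{DT} expressed the worst case of a first-order method as an optimization problem, the Performance Estimation Problem (PEP). They solved it for a constant step $h\le1$. For constant $0<h<2$ and $\|x_0-x_*\|\le R$, they conjectured that the largest possible value of $f(x_N)-f^*$ is
\begin{equation}\label{E:DT}
\frac{LR^2}{2}\max\left\{\frac1{1+2Nh},\ (1-h)^{2N}\right\}.
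\end{equation}
For general step sizes they computed bounds by semidefinite programming. Taylor, Hendrickx and Glineur \cite{THG} showed that such a program gives the exact worst case in high dimension. Any single schedule can therefore be evaluated numerically. Analytical results, however, have been obtained one family at a time.

The conjecture \eqref{E:DT} was proved by Kim \cite{Kim}, and a counterpart for the gradient norm by Rotaru, Glineur and Patrinos \cite{RGP}. Teboulle and Vaisbourd \cite{TV} analyzed a particular increasing schedule. Short variable schedules were studied numerically in \cite{Dac,Eloi}, where one-dimensional piecewise quadratic worst cases were identified. Grimmer \cite{Gri} certified periodic schedules with long steps by computer. Altschuler and Parrilo \cite{AP} showed that their silver schedule converges at the rate $N^{-\log_2(1+\sqrt2)}$. Exact values for it and for related recursive schedules appear in \cite{WMYZ,GSW,ZJ}.

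Lower bounds are known for all schedules. Ma and Chen \cite{MC} select some of the steps as \emph{checkpoints} and build a hard function for each selection. Their construction was sharpened in \cite{JCY,YL}, where the resulting lower bound is a product with one factor per checkpoint. The silver rate is now known to be optimal among predetermined schedules \cite{JH}.

We show that a maximum of checkpoint products, with the right constants, is also an \emph{upper} bound. Choose a set $J$ of $k$ steps larger than $1$. Let $s_0,\dots,s_k$ be the sums of the remaining steps before, between and after them. We prove that for every positive schedule,
\begin{equation}\label{E:intro}
f(x_N)-f^*\le\frac{LR^2}{2}\,\max_J\ \frac{\prod_{j\in J}(h_j-1)^2}{(1+s_0)^2\cdots(1+s_{k-1})^2\,(1+2s_k)}.
\end{equation}
For a constant step $h>1$, the two terms of \eqref{E:DT} correspond to the empty set and the full set. Two similar formulas bound the gradient norm. Since the inequalities hold for all $f$ and $h$, they also apply to the steps actually taken by an adaptive or random rule.

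Section~\ref{S:problem} defines the three formulas and outlines the proof, which is carried out in Section~\ref{S:bound}. Section~\ref{S:tight} gives a condition under which the bounds are attained, and estimates the possible loss in \eqref{E:intro} when that condition fails. Section~\ref{S:examples} treats bounded, concatenated and periodic schedules. One technical lemma is proved in the appendix.

\paragraph{Notation.} We write $f'$ for the gradient, $\partial\varphi$ for the subdifferential, $\|\cdot\|$ for the Euclidean norm, and $a_+=\max\{a,0\}$. Empty sums are $0$ and empty products are $1$. A \emph{line} is an affine function of one real variable.

\section{The Problem and the Method of Proof}\label{S:problem}

\subsection{The Setting and the Three Formulas}

We assume throughout that
\begin{itemize}
\item $f:\real^d\to\real$ is convex and $f'$ is $L$-Lipschitz, with $d$ arbitrary;
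\item $f$ has a minimizer $x_*$, and $f^*=f(x_*)$;
\item $h_1,\dots,h_N$ are positive numbers.
\end{itemize}

\noindent\fbox{\parbox{13cm}{{\bf Algorithm GM($h$)}
\begin{enumerate}\setcounter{enumi}{-1}
\item Choose $x_0\in\real^d$.
\item For $j=1,\dots,N$, set $x_j=x_{j-1}-\frac{h_j}{L}f'(x_{j-1})$.
\end{enumerate}}}
\medskip

A \emph{checkpoint set} is a possibly empty set $J=\{j_1<\dots<j_k\}\subseteq\{j:h_j>1\}$. With $j_0=0$ and $j_{k+1}=N+1$, its \emph{gaps} and its \emph{weight} are
\[
s_i=\sum_{j_i<j<j_{i+1}}h_j\quad(i=0,\dots,k),\qquad
w(J)=\frac{\prod_{j\in J}(h_j-1)}{\prod_{i=0}^k(1+s_i)}.
\]
Maximizing over all checkpoint sets, define
\begin{gather*}
\Gamma(h)=\max_J w(J),\\
\Phi(h)=\max_J w(J)^2\,\frac{(1+s_k)^2}{1+2s_k},\qquad
\Psi(h)=\max_J w(J)^2\,\frac{(1+s_0)^2}{1+2s_0}.
\end{gather*}
These are longest-path problems. Set $\xi_0=1$ and
\[
\xi_j=(h_j-1)_+\max_{0\le l<j}\frac{\xi_l}{1+h_{l+1}+\dots+h_{j-1}}.
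\]
Then
\[
\Gamma(h)=\max_{0\le l\le N}\frac{\xi_l}{1+h_{l+1}+\dots+h_N},\qquad
\Phi(h)=\max_{0\le l\le N}\frac{\xi_l^2}{1+2(h_{l+1}+\dots+h_N)}.
\]
Also, $\Psi(h)$ is the value of $\Phi$ at the reversed schedule, in line with the time-reversal duality of \cite{KOPR}. All three are thus computable in $O(N^2)$ operations.

\subsection{Outline of the Approach}

Along the subgradient flow of a convex function $\varphi$, with position $y$ and velocity $-g$ at time $t\ge0$, the classical energy
\[
\|y-z\|^2+2t\,(\varphi(y)-\varphi(z))+t^2\|g\|^2
\]
does not increase, for any fixed $z$. Our argument has three parts.
\begin{itemize}
\item We cut the iterations into as few \emph{blocks} as possible, each obeying a discrete form of this energy inequality.
\item We add the inequalities of the blocks, with weights chosen so that the intermediate gradient norms cancel.
\item We bound the resulting sum by treating the weights as variables. The sum is convex in their squares. At an extreme choice of weights, either the problem reduces to shorter ones or only three points remain.
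\end{itemize}
The last part replaces the usual search for explicit PEP multipliers.

\section{An Analytical Bound for Arbitrary Step Sizes}\label{S:bound}

By scaling and translation we may take $L=1$, $x_*=0$ and $f^*=0$ in the proofs.

\subsection{Blocks and Chains}

Put $g_j=f'(x_j)$, $y_j=x_j-g_j$ and $\varphi_j=f(x_j)-\frac12\|g_j\|^2$ for $j\in\{0,\dots,N,*\}$. The standard inequality \cite[Theorem~2.1.5]{Nes}
\[
f(x_l)\ge f(x_j)+\langle g_j,x_l-x_j\rangle+\tfrac12\|g_l-g_j\|^2
\]
is the same as $\varphi_l\ge\varphi_j+\langle g_j,y_l-y_j\rangle$. Hence the convex function
\[
\varphi(z)=\max_{j\in\{0,\dots,N,*\}}\{\varphi_j+\langle g_j,z-y_j\rangle\}
\]
satisfies $\varphi(y_j)=\varphi_j$, $g_j\in\partial\varphi(y_j)$ and $\varphi\ge\varphi(0)=0$.

The \emph{mass} of a run of indices $\{l,\dots,j\}$ is $a=1+h_{l+1}+\dots+h_j$. We call the run a \emph{block} if
\begin{equation}\label{E:block}
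\|y_j-z\|^2+2a(\varphi_j-\varphi(z))+a^2\|g_j\|^2\le\|x_l-z\|^2\qquad\forall z\in\real^d.
\end{equation}
This is a variant, with a free reference point, of the $s$-composability of \cite{GSW}; see also \cite{WMYZ,ZJ}. The next two lemmas have close relatives in those papers and in \cite{TV}.

\begin{lemma}\label{L:short}
If $h_{l+1},\dots,h_j\le1$, then $\{l,\dots,j\}$ is a block.
\end{lemma}
\begin{proof}
For $l\le i\le j$, let $s=h_{l+1}+\dots+h_i$ and
\[
M_i=\|x_i-z\|^2+2s(\varphi_i-\varphi(z))+s(s+2)\|g_i\|^2.
\]
We have $M_l=\|x_l-z\|^2$. Since $\|x_j-z\|^2\ge\|y_j-z\|^2+2(\varphi_j-\varphi(z))+\|g_j\|^2$, the left side of \eqref{E:block} is at most $M_j$. It remains to show $M_i\le M_{i-1}$.

Note that $y_i-y_{i-1}=(1-h_i)g_{i-1}-g_i$. By monotonicity of $\partial\varphi$, the vector $g_i$ lies in the ball with diameter $[(1-h_i)g_{i-1},g_{i-1}]$. So $\|g_i\|\le\|g_{i-1}\|$, and
\[
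\varphi_i-\varphi_{i-1}\le\langle g_i,y_i-y_{i-1}\rangle\le(1-h_i)\|g_{i-1}\|^2-\|g_i\|^2.
\]
The subgradient inequality at $y_{i-1}$ also gives
\[
\|x_i-z\|^2\le\|x_{i-1}-z\|^2-2h_i(\varphi_{i-1}-\varphi(z))-(2h_i-h_i^2)\|g_{i-1}\|^2.
\]
Therefore
\begin{align*}
M_i-M_{i-1}&\le s\left[2(\varphi_i-\varphi_{i-1})+(s+2)\|g_i\|^2-(s+2-2h_i)\|g_{i-1}\|^2\right]\\
&\le s^2(\|g_i\|^2-\|g_{i-1}\|^2)\le0.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{L:ends}
A block $\{l,\dots,j\}$ of mass $a$ satisfies
\begin{align}
2(2a-1)\,(f(x_j)-\varphi(z))&\le\|x_l-z\|^2\qquad\forall z\in\real^d,\label{E:endf}\\
(2a-1)\|g_j\|^2+2\varphi_j&\le2f(x_l).\label{E:endg}
\end{align}
\end{lemma}
\begin{proof}
For \eqref{E:endf}, insert $\|y_j-z\|^2+(a-1)^2\|g_j\|^2\ge2(a-1)(\varphi_j-\varphi(z))$ in \eqref{E:block}. For \eqref{E:endg}, take $z=y_j+\frac a{2a-1}(y_l-y_j)$ in \eqref{E:block}, use the convexity of $\varphi$, and multiply by $(2a-1)/a^2$. With $v=(x_l-y_j)/a$, this gives
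\[
(2a-1)\|g_j\|^2+2(\varphi_j-\varphi_l)\le2\langle v,g_l\rangle-\|v\|^2\le\|g_l\|^2.\qedhere
\]
\end{proof}

A \emph{chain} is a partition of $\{0,\dots,N\}$ into consecutive blocks $B_0,\dots,B_k$ such that the step leading into $B_i$ equals $1+b_i$ with $b_i>0$, for $i\ge1$. We call these steps the \emph{cuts}. By Lemma~\ref{L:short}, cutting at all steps larger than $1$ gives a chain.

Let $a_i$ be the mass of $B_i$. Let $u_i$ and $G_i$ be the values of $y_j$ and $\|g_j\|^2$ at the last index of $B_i$. Define
\[
t_0=a_0,\qquad t_i=t_{i-1}+b_i+a_i,\qquad c_i=t_i-a_i.
\]
The run $B_r\cup\dots\cup B_s$ then has mass $t_s-c_r$. We call $(t_i,u_i,G_i)$ the $i$th \emph{node}.

For a polynomial $P(t)=\theta t^2+\cdots$ of degree at most two, with $\theta\ge0$, and for $r<s$, set
\begin{align*}
\Lambda_i(P,z)&=\theta\|u_i-z\|^2+P'(t_i)(\varphi(u_i)-\varphi(z)),\\
D_{rs}(P)&=\inf_z\{\Lambda_r(P,z)-\Lambda_s(P,z)\}.
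\end{align*}
Directly from the definition,
\begin{equation}\label{E:super}
D_{ri}(P)+D_{is}(P)\le D_{rs}(P)\qquad(r<i<s).
\end{equation}

For $i\ge1$, the first iterate of $B_i$ is $x=u_{i-1}-b_ig$, where $g\in\partial\varphi(u_{i-1})$ and $\|g\|^2=G_{i-1}$. For $P=\theta(t-c_i)^2$, expanding the square gives
\begin{equation}\label{E:cut}
\theta\|x-z\|^2\le\Lambda_{i-1}(P,z)+P(t_{i-1})G_{i-1}.
\end{equation}
Combined with \eqref{E:block} for $B_i$, this yields
\begin{equation}\label{E:link}
P(t_i)G_i-P(t_{i-1})G_{i-1}\le D_{i-1,i}(P)\qquad\text{for }P=\theta(t-c_i)^2.
\end{equation}

We will need an explicit form of $D_{rs}$. For fixed $r<s$, write
\[
n=t_s-t_r,\qquad p=\frac{u_r-u_s}n,\qquad\sigma=\frac{\varphi(u_r)-\varphi(u_s)}n.
\]
Let $e(z)\ge0$ be the function $\varphi(z)-\langle p,z\rangle$ minus its infimum. Put $\varepsilon^-=e(u_r)$, $\varepsilon^+=e(u_s)$ and $\varepsilon=\varepsilon^-+\varepsilon^+$. The derivatives $P'(t_r)$ and $P'(t_s)$ equal $(P(t_s)-P(t_r))/n\mp\theta n$, so
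\begin{equation}\label{E:D}
D_{rs}(P)=(P(t_s)-P(t_r))\,\sigma-\theta n\varepsilon.
\end{equation}
The number $\varepsilon$ is finite for consecutive nodes by \eqref{E:link}, and then for all pairs by \eqref{E:super}. Evaluating $e(u_s)-e(u_r)$ gives
\begin{equation}\label{E:p}
\|p\|^2=\sigma+\frac{\varepsilon^+-\varepsilon^-}n\le\sigma+\frac\varepsilon n.
\end{equation}
A subscript $i$ on $n,p,\sigma,e,\varepsilon$ refers to the pair $(i-1,i)$.

\subsection{A Comparison Lemma}

The definitions and results of this subsection apply to any subsequence of the nodes of a chain, relabelled $0,\dots,k$.

A \emph{profile} is a vector $Z=(Z_0,\dots,Z_k)\ge0$. For $i\ge1$, let $V_i$ be the line with
\[
V_i(t_{i-1})=-Z_{i-1},\qquad V_i(t_i)=Z_i.
\]
The profile is \emph{admissible} if
\begin{equation}\label{E:adm}
Z_s\le V_r(t_s)\qquad(1\le r<s\le k).
\end{equation}
Define
\[
S(Z)=\sum_{i=1}^kD_{i-1,i}(V_i^2)=\sum_{i=1}^k\left[(Z_i^2-Z_{i-1}^2)\sigma_i-(Z_{i-1}+Z_i)^2\frac{\varepsilon_i}{n_i}\right].
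\]
The geometric mean is concave and $\varepsilon_i\ge0$. Hence \emph{$S$ is a convex function of $(Z_0^2,\dots,Z_k^2)$}.

\begin{lemma}\label{L:comp}
Let $k\ge1$, and let $P=\theta t^2+\cdots$ satisfy $\theta\ge0$, $P(t_0)\ge0$ and $P'(t_0)\ge0$. Let $Z$ be admissible, with $Z_i^2\le P(t_i)$ for all $i$ and $Z_k^2=P(t_k)$. Then
\[
Z_0^2G_0+S(Z)\le P(t_0)G_0+D_{0k}(P).
\]
\end{lemma}
\begin{proof}
We use induction on $k$. For $k=1$, by \eqref{E:D}, the claim reads
\[
(P(t_0)-Z_0^2)(\sigma-G_0)\le\left((Z_0+Z_1)^2-\theta n^2\right)\varepsilon/n.
\]
The subgradient inequality at $u_0$ gives $2\sigma\le G_0+\|p\|^2$, so $\sigma-G_0\le\varepsilon/n$ by \eqref{E:p}. Moreover, $Z_1^2-\theta n^2=P(t_0)+nP'(t_0)\ge P(t_0)$. The claim follows.

Let $k\ge2$. The vectors $(Z_0^2,\dots,Z_k^2)$ allowed by the hypotheses form a compact set $K$. The left side of the claim is a continuous convex function of this vector. Its maximum over $K$ is therefore attained at an extreme point of the convex hull of $K$, and such a point lies in $K$. We may assume that $Z$ corresponds to such a point.

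\smallskip
\emph{Case 1: $Z_s=V_r(t_s)$ for some $1\le r<s$.} Apply the induction hypothesis to the nodes $r,\dots,s$ and the polynomial $V_r^2$. Using \eqref{E:super}, we obtain
\[
\sum_{i=r}^sD_{i-1,i}(V_i^2)\le D_{r-1,r}(V_r^2)+D_{rs}(V_r^2)\le D_{r-1,s}(V_r^2).
\]
Now delete the nodes $r,\dots,s-1$. The line attached to the new consecutive pair $(r-1,s)$ is $V_r$. So the shorter profile is admissible, and $S$ has not decreased. We call this operation a \emph{contraction}. The induction hypothesis for the shorter profile gives the claim.

\smallskip
\emph{Case 2: $Z_s^2=P(t_s)$ for some $0<s<k$.} Apply the induction hypothesis to the nodes $0,\dots,s$ and to the nodes $s,\dots,k$. Add the two results and use \eqref{E:super}.

\smallskip
\emph{Case 3: neither equality occurs.} A coordinate with $0<Z_i^2<P(t_i)$ could then be moved in both directions within $K$. By extremality, $Z_1=\dots=Z_{k-1}=0$ and $Z_0^2\in\{0,P(t_0)\}$. The strict inequality $V_{k-1}(t_k)>Z_k\ge0$ requires $Z_{k-2}>0$. Thus $k=2$, $Z_1=0$ and $Z_0^2=P(t_0)>0$.

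Let $\alpha=P(t_1)>0$, $\beta=P'(t_1)\ge0$ and
\[
\delta=\frac1{n_1}-\frac1{n_2}-\frac\beta\alpha.
\]
Admissibility says $P(t_2)/n_2^2\le P(t_0)/n_1^2$. Expanding $P$ about $t_1$ turns this into $\delta\ge0$. The same expansion in \eqref{E:D} gives
\begin{equation}\label{E:three}
\frac{D_{01}(P)+D_{12}(P)-S(Z)}\alpha=\sigma_1-\sigma_2+\Big(\frac1{n_2}+\delta\Big)\varepsilon_1+\Big(\frac1{n_1}-\delta\Big)\varepsilon_2.
\end{equation}
By \eqref{E:super}, it suffices to show that this is nonnegative.

The inequalities $e_1(u_2)\ge0$ and $e_2(u_0)\ge0$ read
\[
\sigma_2\le\langle p_1,p_2\rangle+\varepsilon_1^+/n_2,\qquad\langle p_1,p_2\rangle\le\sigma_1+\varepsilon_2^-/n_1.
\]
Adding them gives
\[
\sigma_2-\sigma_1\le\frac{\varepsilon_1}{n_2}+\frac{\varepsilon_2^-}{n_1}.
\]
Combining the first with $2\langle p_1,p_2\rangle\le\|p_1\|^2+\|p_2\|^2$ and \eqref{E:p} gives
\[
\sigma_2-\sigma_1\le\Big(\frac1{n_1}+\frac2{n_2}\Big)\varepsilon_1+\frac{\varepsilon_2^+-\varepsilon_2^-}{n_2}.
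\]
Average these two bounds with weights $1-\kappa$ and $\kappa=\delta/(1/n_1+1/n_2)\in[0,1]$:
\[
\sigma_2-\sigma_1\le\Big(\frac1{n_2}+\delta\Big)\varepsilon_1+\Big(\frac1{n_1}-\delta\Big)\varepsilon_2^-+\frac\kappa{n_2}\,\varepsilon_2^+.
\]
Since $\kappa/n_2\le1/n_2\le1/n_1-\delta$, the right side of \eqref{E:three} is nonnegative.
\end{proof}

The next lemma drops the equality at the last node.

\begin{lemma}\label{L:free}
Let $k\ge0$, and let $P$ be as in Lemma~\ref{L:comp}. If $Z$ is admissible and $Z_i^2\le P(t_i)$ for all $i$, then
\[
Z_0^2G_0+S(Z)\le P(t_0)G_0+\Lambda_0(P,0).
\]
\end{lemma}
\begin{proof}
We have $\Lambda_i(P,0)\ge0$ for all $i$, which settles $k=0$. For $k\ge1$, use induction and vary $Z_k$ alone. By convexity in $Z_k^2$, only the two ends of its allowed interval need to be checked.

If $Z_k=0$, the last term of $S$ is $-Z_{k-1}^2(\sigma_k+\varepsilon_k/n_k)$. It is nonpositive by \eqref{E:p}, so we may drop the last node. At the upper end there are two possibilities. If $Z_k=V_r(t_k)$ for some $1\le r<k$, we contract and use induction. If $Z_k^2=P(t_k)$, we use Lemma~\ref{L:comp} and $D_{0k}(P)\le\Lambda_0(P,0)-\Lambda_k(P,0)$.
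\end{proof}

\subsection{The Performance Estimate}

The \emph{natural profile} of a chain is
\[
Z_i=\frac{a_i}{X_i},\qquad\text{where}\quad X_i=\prod_{r=1}^i\frac{b_r}{a_{r-1}}.
\]
Since $Z_{i-1}=b_i/X_i$, its lines are $V_i(t)=(t-c_i)/X_i$. We extend this formula to $V_0(t)=t$. Summing \eqref{E:link} with $P=V_i^2$ gives
\begin{equation}\label{E:sum}
Z_k^2G_k\le Z_0^2G_0+S(Z).
\end{equation}
For the first block, \eqref{E:block} with $z=0$ reads
\begin{equation}\label{E:first}
t_0^2G_0+\Lambda_0(t^2,0)\le\|x_0\|^2.
\end{equation}

\begin{lemma}\label{L:min}
The natural profile of a chain with the fewest possible blocks satisfies $Z_s\le V_r(t_s)$ for all $0\le r<s\le k$.
\end{lemma}
\begin{proof}
Suppose not, and take a violating pair with $s-r$ minimal. Let $\zeta=Z_s/V_r(t_s)>1$ and $P=\zeta^2V_r^2$. By minimality of $s-r$, the profile on the nodes $r,\dots,s$ satisfies the hypotheses of Lemma~\ref{L:comp}. That lemma, together with \eqref{E:link} summed over $r<i\le s$, gives
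\[
P(t_s)G_s+\Lambda_s(P,z)\le P(t_r)G_r+\Lambda_r(P,z)\qquad\forall z.
\]
Now $P=\theta(t-c_r)^2$ with $\theta>0$. Divide by $\theta$ and apply \eqref{E:block} for $B_r$ to the right side. The result is \eqref{E:block} for $B_r\cup\dots\cup B_s$. Merging these blocks gives a shorter chain, a contradiction.
\end{proof}

These lemmas suffice for the gradient norm. For the objective value we need the following companion of Lemma~\ref{L:free}, proved in the appendix.

\begin{lemma}\label{L:value}
A chain with the fewest possible blocks satisfies
\[
2f(x_N)\le\|x_0\|^2\max_{0\le r\le k}\frac{X_r^2}{2(t_k-c_r)-1}.
\]
\end{lemma}

\begin{theorem}\label{T:main}
Let $f:\real^d\to\real$ be convex, with $L$-Lipschitz gradient and a minimizer $x_*$. For every $h\in(0,\infty)^N$, Algorithm GM($h$) satisfies
\begin{align}
f(x_N)-f^*&\le\tfrac L2\,\Phi(h)\,\|x_0-x_*\|^2,\label{E:F}\\
\|f'(x_N)\|&\le L\,\Gamma(h)\,\|x_0-x_*\|,\label{E:G}\\
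\|f'(x_N)\|^2&\le2L\,\Psi(h)\,(f(x_0)-f^*).\label{E:H}
\end{align}
\end{theorem}
\begin{proof}
Take a chain with the fewest blocks, and its natural profile. Every subset of its cuts is a checkpoint set.

The set of the first $r$ cuts has last gap $t_k-c_r-1$ and weight $X_r/(t_k-c_r)$. Its term in $\Phi(h)$ is $X_r^2/(2(t_k-c_r)-1)$. So Lemma~\ref{L:value} gives \eqref{E:F}.

By Lemma~\ref{L:min}, Lemma~\ref{L:free} applies with $P=t^2$. With \eqref{E:sum} and \eqref{E:first}, it gives $Z_k^2G_k\le\|x_0\|^2$. The set of all cuts has weight $1/Z_k$, which proves \eqref{E:G}.

Finally, let $r$ minimize $(2t_r-1)/Z_r^2$, and call the minimum $\zeta^2$. Apply Lemma~\ref{L:free} to the admissible profile $\zeta Z$ with $P=2t-1$. By \eqref{E:sum} and \eqref{E:endg},
\[
\zeta^2Z_k^2G_k\le(2a_0-1)G_0+2\varphi(u_0)\le2f(x_0).
\]
The set of the last $k-r$ cuts has first gap $t_r-1$ and weight $Z_r/(t_rZ_k)$. Its term in $\Psi(h)$ is $1/(\zeta Z_k)^2$, which proves \eqref{E:H}.
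\end{proof}

\section{Tightness of the Bound}\label{S:tight}

Fix one of the three bounds and a checkpoint set $J=\{j_1<\dots<j_k\}$. Define
\[
X_i=\prod_{r=1}^i\frac{h_{j_r}-1}{1+s_{r-1}},\qquad\gamma_i=\frac{X_i}{1+s_i}\qquad(i=0,\dots,k),
\]
except that $\gamma_k=X_k/(1+2s_k)$ for the bound \eqref{E:F}. We call $J$ \emph{realizable} if
\[
\gamma_i\ge\gamma_l\quad\text{whenever $s_i>0$ and $l\equiv i\pmod2$.}
\]
Every checkpoint set with at most one element is realizable. So is the set of all steps, when all of them exceed $1$.

\begin{theorem}\label{T:tight}
Suppose that the maximum defining $\Phi(h)$, $\Gamma(h)$ or $\Psi(h)$ is attained at a realizable set. Then, in every dimension $d\ge1$, the corresponding inequality of Theorem~\ref{T:main} is an equality for some $f$ and some non-optimal $x_0$.
\end{theorem}
\begin{proof}
It suffices to treat $L=1$ and $d=1$. Let $\gamma^+$ and $\gamma^-$ be the largest $\gamma_i$ with $i$ even and odd, respectively, with $\gamma^-=\gamma^+$ if $k=0$. Take $x_0=1$, and the asymmetric Huber function given by
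\[
f(0)=0,\qquad f'(x)=\max\{-\gamma^-,\min\{x,\gamma^+\}\}.
\]
Suppose that gap $i$ starts at $(-1)^iX_i$, as it does for $i=0$. If $s_i>0$, realizability says that the limiting slope on that side has size $\gamma_i$. Since $X_i-s_i\gamma_i\ge\gamma_i$, the gradient equals $(-1)^i\gamma_i$ throughout the gap. If $s_i=0$, then $X_i=\gamma_i$ and the gradient has the same value. For $i<k$, the gap therefore ends at $(-1)^i\gamma_i$, and the next checkpoint leads to $(-1)^{i+1}X_{i+1}$.

For the gradient bounds, we obtain $|f'(x_N)|=\gamma_k=w(J)$ and $2f(x_0)=(1+2s_0)/(1+s_0)^2$. For the objective bound, we obtain $|x_N|=(1+s_k)\gamma_k$, and so $2f(x_N)=X_k^2/(1+2s_k)$.
\end{proof}

In particular, all three bounds are exact for every positive schedule with $N\le2$.

When no maximizing set is realizable, we do not determine the exact worst case. For the objective value, known constructions limit the possible loss. Let $\mathcal R(h)$ be the supremum of $2(f(x_N)-f^*)/(L\|x_0-x_*\|^2)$ over all dimensions and all instances. Jung, Cho and Yun \cite[Lemma~2.3]{JCY} (see also \cite[Fact~2.3]{YL}) prove that every checkpoint set satisfies
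\[
\mathcal R(h)\ge\frac1{4(1+s_k)}\prod_{i=1}^k\left(\frac{h_{j_i}}{2(2+s_{i-1})}\right)^2.
\]
Ye and Liu \cite[Lemma~2.4]{YL} prove that for every $c>1$ there is a constant $A$ such that, if all $h_{j_i}>2$,
\[
\mathcal R(h)\ge\frac1{4(1+s_k)}\prod_{i=1}^k\left(\frac{h_{j_i}-2}{c\,(A+s_{i-1})}\right)^2.
\]
Comparing these with \eqref{E:intro} factor by factor gives the following.

\begin{proposition}
Let $h$ be positive, and let $\Phi(h)$ be attained at a set with $k$ elements. Then
\[
4^{-(2k+1)}\Phi(h)\le\mathcal R(h)\le\Phi(h).
\]
Moreover, for each $\eta>0$ there is an $M$, depending only on $\eta$, such that the factor on the left improves to $\frac14(1+\eta)^{-k}$ whenever $h_{j_i}\ge M$ and $s_{i-1}\ge M$ for $i=1,\dots,k$.
\end{proposition}

\section{Bounded, Concatenated and Periodic Schedules}\label{S:examples}

In this section $H=h_1+\dots+h_N$.

\begin{corollary}\label{C:bounded}
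Let $0<h_j\le\bar h$ for all $j$, where $1<\bar h\le2$, and put $\eta=(\bar h-1)^{H/\bar h}$. Then
\[
\Gamma(h)\le\max\Big\{\frac1{1+H},\,\eta\Big\},\qquad\Phi(h),\,\Psi(h)\le\max\Big\{\frac1{1+2H},\,\eta^2\Big\}.
\]
Each maximum is the exact worst case if its first term is the larger one, or if all steps equal $\bar h$.
\end{corollary}
\begin{proof}
The function $\log(x-1)/x$ increases on $(1,2]$. So the numerator of $w(J)$ is at most $(\bar h-1)^{m/\bar h}$, where $m=\sum_{j\in J}h_j$. Its denominator is at least $1+H-m$. The quotient of these two bounds is log-convex in $m\in[0,H]$, so it is largest at an endpoint. For $\Phi$ and $\Psi$, square the numerator and use the denominator $1+2(H-m)$. In the stated cases, the maximum is attained at the empty set or the full set, and Theorem~\ref{T:tight} applies.
\end{proof}

For a constant step $h\le1$, only the empty set occurs. Together with the corollary, this gives a short proof of \eqref{E:DT}, first established in \cite{Kim}. It also gives the constant-step formula $\max\{1/(1+Nh),|1-h|^N\}$ for the gradient norm, conjectured in \cite{THG}. For variable steps in $(0,\bar h]$ with $\bar h<2$, taken in any order, the exact worst-case objective gap is $LR^2/(4H+2)$ once $H$ exceeds a threshold depending only on $\bar h$.

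Next we recover the concatenation rule of \cite{GSW,ZJ}. Say that $h$ is \emph{of Huber type} if $\Gamma(h)=1/(1+H)$; the empty schedule is included. Since $(1+s)^2/(1+2s)$ increases with $s\ge0$, such a schedule also has $\Phi(h)=\Psi(h)=1/(1+2H)$. All three values are exact.

\begin{corollary}
Let $h'$ and $h''$ be of Huber type, with step sums $a'-1$ and $a''-1$. If $b>0$ and $b(a'+b+a'')\le a'a''$, then $(h',1+b,h'')$ is of Huber type.
\end{corollary}
\begin{proof}
A set containing the middle step has weight at most $b/(a'a'')$. For any other set, let $\alpha-1$ and $\beta-1$ be the parts of its middle gap that lie in $h'$ and $h''$. Its weight is at most $\frac1{a'a''}\cdot\frac{\alpha\beta}{\alpha+b+\beta}$, which increases in $\alpha\le a'$ and in $\beta\le a''$. In both cases the weight is at most $1/(a'+b+a'')$.
\end{proof}

Start from the empty schedule, and repeatedly take $h'=h''$ and $b=(\sqrt2-1)a'$. After $m$ rounds this produces the silver schedule of \cite{AP}, with $N=2^m-1$ and $1+H=(1+\sqrt2)^m$.

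Finally, let $(h_j)_{j\ge1}$ be positive and periodic with period $m$. For residues $l,j$ modulo $m$, let $s(l,j)$ be the sum of the steps strictly between an occurrence of $l$ and the next occurrence of $j$. Give the edge $l\to j$ the weight $(h_j-1)_+/(1+s(l,j))$.

\begin{corollary}
Suppose that the product of the weights around every directed cycle, loops included, is less than $1$. Then $\Gamma$, $\Phi$ and $\Psi$ at $(h_1,\dots,h_N)$ are all $O(1/N)$.
\end{corollary}
\begin{proof}
A walk decomposes into simple cycles and a simple path. So a walk with $k$ edges has weight $O(\rho^k)$ for some $\rho\in(0,1)$. A checkpoint set of size $k\ge1$ defines a walk with $k-1$ edges, and $w(J)$ is the weight of that walk times
\[
\frac{h_{j_1}-1}{(1+s_0)(1+s_k)}\prod_{i=1}^{k-1}\frac{1+s(j_i,j_{i+1})}{1+s_i}.
\]
Each factor in the last product is at most $1$, and is also $O(1/(1+s_i))$. Hence the terms of $J$ in all three maxima are $O(\rho^k/\max_i(1+s_i))$. This holds for $k=0$ as well. The claim follows from $\max_i(1+s_i)\ge\min\{1,h_1,\dots,h_m\}\,(N+1)/(k+1)$.
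\end{proof}

For period two, the test reads $|h_1-h_2|<2$ and $(h_1-1)_+(h_2-1)_+<1$. For the pattern $(1.5,4.9,1.5)$, certified by computer in \cite{Gri}, the largest product over simple cycles is $0.975$.

\appendix
\section{Proof of Lemma~\ref{L:value}}

Let $1/W$ be the maximum in the statement. We must show that $2Wf(x_N)\le\|x_0\|^2$. For $k=0$ this is \eqref{E:endf}, so assume $k\ge1$.

Put $t^*=t_k-\frac12$. Then $t_i<t^*$ for all $i<k$. Call a line $V$ of positive slope \emph{steep} if $(V^2)'(t^*)\ge W$, and \emph{critical} if equality holds. By the choice of $W$, all the lines $V_0,\dots,V_k$ of the natural profile are steep.

For $\tau>0$, let
\[
\mathcal M_\tau(u)=\min_z\{\varphi(z)+\|u-z\|^2/(2\tau)\}
\]
be the Moreau envelope, and let $\mathcal M_0=\varphi$. It is convex in $\tau\ge0$, because $\|u-z\|^2/\tau$ is jointly convex and $\mathcal M_\tau\le\varphi$. For $i<k$, a number $Z\ge0$ and a line $V$, define
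\begin{align*}
E_i(Z)&=2W\mathcal M_\tau(u_i),\qquad\text{where }\tau=Z^2/W+2(t^*-t_i),\\
F_i(V)&=\inf_z\{2W\varphi(z)+\Lambda_i(V^2,z)\}.
\end{align*}
Note that $E_i$ is convex in $Z^2$.

\paragraph{Three properties of $E_i$.}
(a) \emph{Let $V$ be critical and $v=V(t_i)$. If $v\ge0$, then $E_i(v)\le F_i(V)$. If $v\le0$, then $F_i(V)\le E_i(-v)$.}

Let $m$ be the slope of $V$, and put $\Omega=\sqrt{v^2+2W(t^*-t_i)}$. Criticality says $2m(v+m(t^*-t_i))=W$, which gives $W-mv=m\Omega$. For $\mu>0$, set
\[
Q(\mu)=2W\varphi(u_i)+\inf_q\left\{\|q\|^2+2\Omega\mu\,\big(\varphi(u_i+q/\mu)-\varphi(u_i)\big)\right\}.
\]
By convexity of $\varphi$, the function $Q$ is nonincreasing. Substituting $z=u_i+q/\mu$ shows that $F_i(V)=Q(m)=Q(W/(\Omega+v))$ and $E_i(|v|)=Q(W/\Omega)$. This proves (a).

\smallskip
(b) \emph{We have $E_i(t_i)\le\Lambda_i(t^2,0)$.}

Since $V_0(t)=t$ is steep, there is a critical line $V$ through $(t_i,t_i)$ with slope at most $1$. By (a), $E_i(t_i)\le F_i(V)\le\Lambda_i(V^2,0)\le\Lambda_i(t^2,0)$.

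\smallskip
(c) \emph{Suppose that $\varphi(z)\ge\varphi(u_i)+\langle p,z-u_i\rangle-e$ for all $z$. Let $0<n\le2(t^*-t_i)$ and $\omega=\|p\|^2+2e/n$. Then $\omega Z^2+E_i(Z)$ is nondecreasing in $Z\ge0$.}

Consider the convex function $\chi(\tau)=\omega\tau+2\mathcal M_\tau(u_i)$. The assumption gives $2\mathcal M_n(u_i)\ge2\varphi(u_i)-n\omega$, that is, $\chi(n)\ge\chi(0)$. So $\chi$ is nondecreasing on $[n,\infty)$, which proves (c).

\paragraph{The induction.}
Take any subsequence of the nodes $0,\dots,k-1$ that contains node $0$, and relabel it $0,\dots,j$. Let $Z$ be an admissible profile on it with $Z_0=t_0$, with $Z_i\le t_i$ for all $i$, and with $V_1,\dots,V_j$ steep. We claim that
\begin{equation}\label{E:claim}
S(Z)+E_j(Z_j)\le\Lambda_0(t^2,0).
\end{equation}
For $j=0$ this is (b). For $j\ge1$, use induction and vary $Z_j$ alone. The allowed values form a compact interval, because $(V_j^2)'(t^*)$ increases with $Z_j$. The left side of \eqref{E:claim} is convex in $Z_j^2$, so it suffices to check the two ends.

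At the upper end, suppose first that $Z_j=V_r(t_j)$ for some $1\le r<j$. Then we contract and use induction. Otherwise $Z_j=t_j$. Lemma~\ref{L:comp} then gives $S(Z)\le\Lambda_0(t^2,0)-\Lambda_j(t^2,0)$, and (b) finishes the argument.

At the lower end, by induction it is enough to prove
\begin{equation}\label{E:drop}
D_{j-1,j}(V_j^2)+E_j(Z_j)\le E_{j-1}(Z_{j-1}).
\end{equation}
If $V_j$ is critical, this follows from (a) and from the inequality $D_{j-1,j}(V_j^2)+F_j(V_j)\le F_{j-1}(V_j)$, which is immediate from the definitions.

Otherwise $Z_j=0$, and $\zeta V_j$ is critical for some $\zeta\in(0,1)$. By \eqref{E:D} and \eqref{E:p},
\[
D_{j-1,j}(V_j^2)=-\omega Z_{j-1}^2,\qquad\omega=\|p_j\|^2+2\varepsilon_j^-/n_j.
\]
The critical case, applied to $\zeta V_j$, gives
\[
E_j(0)\le\omega\zeta^2Z_{j-1}^2+E_{j-1}(\zeta Z_{j-1}).
\]
Property (c) applies at node $j-1$ with $p=p_j$, $e=\varepsilon_j^-$ and $n=n_j$. It allows us to replace $\zeta$ by $1$, which gives \eqref{E:drop}. This proves \eqref{E:claim}.

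\paragraph{The last block.}
Return to the full chain and its natural profile. The line $V(t)=m(t-c_k)$ with $m=\sqrt{W/(2a_k-1)}$ is critical. Since $V_k$ is steep, $mb_k\le Z_{k-1}$. Multiply \eqref{E:endf} for $B_k$ by $m^2$, apply \eqref{E:cut}, and take the infimum over $z$. Then use (a), and (c) with $p$ the last gradient of $B_{k-1}$ and $e=0$. This gives
\begin{align*}
2Wf(x_N)&\le(mb_k)^2G_{k-1}+F_{k-1}(V)\\
&\le(mb_k)^2G_{k-1}+E_{k-1}(mb_k)\\
&\le Z_{k-1}^2G_{k-1}+E_{k-1}(Z_{k-1}).
\end{align*}
Apply \eqref{E:link}, summed over $1\le i<k$, and \eqref{E:claim} for the nodes $0,\dots,k-1$. The hypotheses of \eqref{E:claim} hold by Lemma~\ref{L:min} and the choice of $W$. The last expression is then at most $t_0^2G_0+\Lambda_0(t^2,0)$, which is at most $\|x_0\|^2$ by \eqref{E:first}. \qed

\end{document}
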